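# Quadratic-Time Implementations of UPGMA and WPGMA Need Quadratic Working Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no algorithm, deterministic or randomized, computes the UPGMA or the WPGMA hierarchy of $n$ elements with $O(n^2)$ probes to a read-only dissimilarity matrix and $O(n^2)$ bits of working memory. The bound is unconditional, allows arbitrary adaptive access to the matrix, and holds for metrics with integer distances at most $n^2$. It is proved by showing that one well-hidden joining event can determine how the matrix has to be read next, and that this can happen any constant number of times in a row.

**Key Words:** Hierarchical clustering, UPGMA, time-space tradeoffs, branching programs, computational complexity

## 1 Introduction

UPGMA, also called average linkage, builds a hierarchy of clusters from a symmetric matrix $D$ of distances between $n$ elements. It follows the closest-pair scheme of Table 1 with $\alpha(a,b)=a/(a+b)$, and WPGMA follows it with $\alpha(a,b)=1/2$. We call the reduction in step 3 an *averaging formula* if every $\alpha(a,b)$ is a rational number strictly between 0 and 1, and $\alpha(a,b)+\alpha(b,a)=1$. Ties may allow several executions, and a hierarchy is *correct* if any one of them produces it.

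> **Input:** A dissimilarity matrix $D$ over $n$ elements.
>
> 1. **Initialization:** Make every element a cluster.
> 2. **Selection:** Choose distinct clusters $A,B$ minimizing $D(A,B)$.
> 3. **Reduction:** Replace $A,B$ by $A\cup B$. For every other cluster $X$ set
> $$D(X,A\cup B)\leftarrow \alpha(|A|,|B|)\,D(X,A)+\alpha(|B|,|A|)\,D(X,B).$$
> 4. **Repetition:** Go to step 2 until one cluster is left, and return the joining events.

Table 1: The closest-pair scheme with an averaging formula

Gronau and Moran [13] showed that locally closest pairs may be joined in place of globally closest ones, and obtained a correct hierarchy in optimal $O(n^2)$ time. Their method is also known as the nearest-neighbor chain algorithm (see [9, 15, 16]). It rewrites the matrix as it runs, and so uses $\Theta(n^2)$ words of working memory. Single linkage, in contrast, needs only $O(n^2)$ time and $O(n)$ words [19]. The difference matters when distances are computed on demand, and it has motivated memory-constrained implementations of UPGMA [14, 20]. Linear space and $O(n^2\log^2n)$ time suffice when clusters have constant-size representatives [10], but UPGMA on general input offers no such representatives.

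This paper shows that the quadratic memory cannot be avoided. We let an algorithm *probe* entries of a read-only matrix adaptively and in any order. We count only its probes and the bits it keeps between probes, so computation and randomness are free. **For every averaging formula, every constant $c$ and all large $n$, an algorithm with $cn^2$ probes and $cn^2$ bits is correct with probability less than $1/10$ on some integer metric with distances at most $n^2$** (Theorem 4.3). On such inputs the UPGMA implementation of [13] can be run in $O(n^2\log n)$ bits. Its memory is therefore optimal up to a logarithmic factor among time-optimal implementations. To our knowledge, this is the first lower bound of this kind for UPGMA with unrestricted access to the input. Related memory bounds concern streaming algorithms for a hierarchical cost function [2] and correlation clustering [12].

The difficulty is that an execution of UPGMA can be *checked* in $O(n^2)$ time and $O(n)$ words. Compute the distance of each joined pair recursively, always splitting the cluster that was formed later. This meets every two clusters that ever coexist exactly once. It remains to test that the joining distances never decrease, and that no pair is closer than the first join involving one of its members. Hence no argument that also applies to nondeterministic algorithms can prove the theorem. Counting outputs as in [7] fails too, since the whole output fits in memory.

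Our inputs force a sequence of rounds, as in pointer chasing [17]. In each round the clusters cut the matrix into cells, and one cell has a sum slightly below a threshold. Its location selects the cells of the next round from many incompatible alternatives. Finding it requires reading many cells, each within a few short intervals of time, and this cannot be done in advance for all the alternatives.

We borrow several tools. Cutting a computation into blocks and pasting inputs along them comes from branching program lower bounds [1, 5, 6]. Lemmas 3.1 and 3.2 adapt the corruption and direct-sum arguments for set disjointness [18, 3], and the passage from discrepancy to information used for the greater-than function in [8]. Gadgets that make average linkage simulate a computation were used in [4] for a different purpose.

Section 2 constructs the inputs and determines how they are clustered. Section 3 proves three lemmas on sums, and Section 4 derives the lower bound.

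## 2 A Family of Hard Inputs

Fix an averaging formula and a positive integer $c$. A *constant* is a number independent of $n$, and $n$ is assumed large. Logarithms are to base 2.

**Constants.** Let $q=1024c$, $R=4q$ and $\varepsilon=1/(100R)$. Choose $G$ so large that $\Delta=\binom G2$ satisfies $\Delta\ge768c/\varepsilon^2$ and $\binom{G-2R}2\ge\Delta/2$. Let
$$r=q\Delta^2,\qquad \beta=2^{-r-2},\qquad \theta=\frac{\varepsilon\beta}{2^{r+3}\Delta^R},\qquad \eta=\frac{\theta}{2\Delta^R}.$$
Then choose powers of two $s_0,W_0,s_1,W_1,\dots,s_R,W_R$, in this order, so that:

- **(C1)** $s_0\ge14\Delta^R$ and $s_0\ge1/\beta$.
- **(C2)** $W_t\ge4s_t^2$, and $W_t$ is large enough for Lemma 3.2 with $k_t=r(128c+1)+\log(4s_t^2)+6$ and $\delta_t=\varepsilon/(2^{r+3}s_t^2)$.
- **(C3)** $s_{t+1}=s_td_t^{\Delta-1}$ for a power of two $d_t\ge9/\eta^2$, and $(2^{r+1}+1)\Delta^R\log(s_{t+1}^2W_t)\le s_{t+1}^2$.

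Let $p$ be the largest multiple of $16\Delta s_R$ with $3Gp\le n$, and let $N=\Delta p^2$. Then $n\le4Gp$, so $n^2\le64N$.

**Partitions.** The input contains $G$ *groups* of *data elements*, each a copy of $[p]$. A *tile* is a pair of distinct groups. The $p^2$ matrix entries between them are its *positions*, which we identify with $[p]\times[p]$. There are $N$ positions in all.

A *node* of *depth* $t$, $0\le t\le R$, is a sequence of $t$ tiles, no two sharing a group. A group is *live* at a node $\omega$ if it does not occur in $\omega$, and a tile is live if both its groups are. At least $\Delta/2$ tiles are live. The nodes form a tree, in which a child is obtained by appending a live tile.

For a partition $\Pi_\omega$ of $[p]$, let $E_\omega$ be the operator that averages a function on $[p]\times[p]$ over each product of two parts. Let $E_*$ average over the whole square. Operator norms are Euclidean.

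**Lemma 2.1.** *Each node $\omega$ of depth $t$ can be given a partition $\Pi_\omega$ into parts of size $s_t$, coarsening that of its parent, so that $\|E_aE_b-E_*\|\le\eta$ for all distinct nodes $a,b$ of equal depth.*

*Proof.* We use the following consequence of Friedman's theorem [11]. For every even $d\ge4$ and all large $m$, some $d$-regular multigraph on $m$ vertices has all adjacency eigenvalues but the largest at most $3\sqrt d$ in absolute value.

The partition of the root is arbitrary. Given $\Pi_\omega$ at depth $t$, take such a graph with $d=d_t$ and $m=p/s_{t+1}$. It has $p/s_t$ walks of $\Delta-1$ steps, which we identify with the parts of $\Pi_\omega$. For the $i$-th child, unite the parts whose walks have the same $i$-th vertex.

Let $E'_\omega,E'_*$ be the corresponding averaging operators on $[p]$. The $i$-th and $j$-th vertices of a random walk are $|i-j|$ random steps apart, so distinct siblings satisfy $\|E'_aE'_b-E'_*\|\le3/\sqrt d\le\eta$. Multiplying on the left and right by the operators of descendants of $a$ and $b$ extends this to all distinct nodes of equal depth. Thus $E'_aE'_b$ fixes the constants and has norm at most $\eta$ on the invariant subspace of mean-zero functions. The lemma follows, since $E_aE_b$ is its tensor square. □

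A *class* of $\omega$ is a copy of a part of $\Pi_\omega$ in a live group. It consists of $2^{\ell_t}$ *subclasses*, which are classes of the parent, or singletons if $\omega$ is the root. We arrange them as the leaves of a complete binary tree. A *cell* of $\omega$ is the set $K\times K'$ of positions between two of its classes in different groups. Cells of different nodes are regarded as different, and a cell has the depth of its node. Thus
$$\text{a node of depth $t$ has at least }\frac{N}{2s_t^2}\text{ cells, and at most }\frac{\Delta^RN}{s_t^2}\le N\text{ cells have depth }t.\tag{2.1}$$

**Auxiliary elements.** A node $\omega$ of depth $t$ has a *key* for each of its subclasses and a *token* for each of its classes. That subclass or class is the *base* of the element, and a data element $x$ has base $\{x\}$. If $t\ge1$, the node also has $2p/s_{t-1}$ *lids* and a *fuse* $y_0,\dots,y_{2m}$. Here $e_1,\dots,e_m$ is a list of its tokens, keys and lids, beginning with a token. An element *precedes* $\omega$ if it is a data element, or a key or token of a proper ancestor of $\omega$.

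Keys will assemble the classes, and tokens will detect which two classes have been joined. Fuses will disable all nodes of the next depth but one, and lids will retire the two groups involved.

There are $Gp$ data elements and $Gp$ keys at the root. Apart from these, each of the at most $2\Delta^R$ nodes has at most $7Gp/s_0$ elements. By (C1) the total is at most $3Gp$, and we add dummy elements to reach $n$.

For a class $K$ of $\omega$, define a cluster $X_\omega(K)$ recursively. For each subclass $K'$ of $K$, start with the singleton $K'$ if $\omega$ is the root, and otherwise with the parent's cluster for $K'$ joined to the parent's token for $K'$. Join this to the key of $K'$. Then join the results along the binary tree.

Under an averaging formula every cluster $A$ carries positive weights $w_A(x)$, which sum to 1 and depend only on the joins inside $A$, such that
$$D(A,B)=\sum_{x\in A,\;x'\in B}w_A(x)\,w_B(x')\,D(x,x').\tag{2.2}$$
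This follows by induction on the joins, as in the swapping lemma of [13]. Since $\alpha(a,a)=1/2$, all data elements of $X_\omega(K)$ have the same weight $u_t$, which depends only on the depth $t$. Let the constant $w\in(0,1]$ bound from below all weights in clusters of at most $s^*=4(R+2)s_R$ elements. The distance of two such clusters is at least $w^2$ times the largest distance between their elements.

**Distances.** An input is specified by *layers* $M_0,\dots,M_R$ and *checksums*. Layer $M_t$ assigns a value in $\{0,\dots,W_t-1\}$ to every position, and $M_t(C)$ denotes its sum over a set $C$. Every cell $C$ of depth $t$ has an integer checksum $z_C$. Its *slack* is $\xi_C=M_t(C)-z_C$, and we require $|\xi_C|\le W_t$.

Let $\sigma=1/(2s_R^2\max_tW_t)$. Write $a\ll b$ for $w^2b\ge2a+10$. Starting from $h_{-1}=0$, choose integer constants with
$$h_{t-1}\ll a_{t,0}\ll a_{t,1}\ll\dots\ll a_{t,\ell_t}\ll h_t\quad(0\le t\le R),\qquad h_R\ll a_{R+1,0}\ll\infty .$$
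Here $\infty$ denotes a finite constant. The distances are given in Table 2.

| Pair of elements | Distance |
|---|---|
| Data elements $x,x'$ in different groups | $a_{0,0}+\sum_i\sigma^{i+1}M_i(x,x')$ |
| Data elements in the same group | $a_{0,0}$ |
| A key of $\omega$ with base $K$, and an element $e$ preceding $\omega$ and based in a group live at $\omega$ | $h_{t-1}+5$ if the base of $e$ lies in $K$; otherwise $a_{t,0}$ |
| A token of $\omega$ with base $K$, and an element $e$ as in the previous row or a key $e$ of $\omega$ | $h_t$ if the base of $e$ lies in $K$; otherwise $a_{t+1,0}$ |
| Keys of $\omega$ in one class, with lowest common ancestor at height $j$ of its binary tree | $a_{t,j}$ |
| Keys of $\omega$ in different classes $K,K'$ | $\chi_\omega(K,K')$ |
| Two tokens of $\omega$ | $h_t+1$ |
| A lid of $\omega$, and an element preceding $\omega$ and based in a group of the last tile of $\omega$ | $h_{t-1}+5$ |
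| The element $y_0$ of $\omega$, and a token of its parent based in a group of the last tile of $\omega$ | $h_{t-1}+2$ |
| The elements $y_{i-1},y_i$ of $\omega$ | $h_{t-1}+3+i/n$ |
| The element $e_i$ of $\omega$, and $y_{2i-2}$ or $y_{2i-1}$ of $\omega$ | $h_{t-1}+4$ |
| Any other pair | $\infty$ |

Table 2: The hard input; $\omega$ ranges over all nodes, and $t$ is its depth

The numbers $\chi_\omega(K,K')$ are defined by induction on $t$, by solving (2.2) for them. If $K,K'$ lie in one group, we require $D(X_\omega(K),X_\omega(K'))=h_t+1$. If $C=K\times K'$ is a cell, we require
$$D(X_\omega(K),X_\omega(K'))=h_t+u_t^2\Big(\sigma^{t+1}\xi_C+\sum_{i>t}\sigma^{i+1}M_i(C)\Big).\tag{2.3}$$
The last sum lies in $[0,\sigma^{t+1})$. So (2.3) exceeds $h_t$ when the slack is positive, and is below $h_t$ when it is negative. It is always within 1 of $h_t$.

By induction, the terms of (2.2) not involving $\chi_\omega(K,K')$ sum to at most $a_{t,0}+1$. Hence $h_t-a_{t,0}-2\le\chi_\omega(K,K')\le(h_t+1)/w^2$, which gives
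$$w^2\chi_\omega(K,K')>a_{t,\ell_t}\qquad\text{and}\qquad\chi_\omega(K,K')\le a_{t+1,0}.\tag{2.4}$$

When we solve for $\chi_\omega(K,K')$, the terms $M_i(C)$ with $i\ge t$ cancel. For $i<t$, the cell $C$ is a disjoint union of cells of depth $i+1$. We therefore have:

**Observation 2.2.** *The entry of $D$ at a position depends only on the values of the layers there. Every other entry is determined by the checksums and by the sums $M_i(C)$ over cells $C$ of depth $i+1$, for $0\le i<R$.*

All distances lie in $[0,\infty]$ and are multiples of $1/(\kappa n)$ for a constant integer $\kappa$. Adding $\infty$ to them and multiplying by $\kappa n$ does not affect the executions. It yields an integer metric with distances $O(n)$, hence at most $n^2$. We continue to work with the unscaled distances.

**Lemma 2.3.** *Let $\omega_0,\dots,\omega_R$ be a path from the root. Suppose that each $\omega_t$ has one cell $C_t$ of negative slack, that its other cells have positive slack, and that $\omega_{t+1}$ appends the tile of $C_t$ for $t<R$. Then in every execution all the clusters $X_{\omega_R}(K)$ are formed, and the only two of them that are joined to each other are those corresponding to $C_R$.*

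*Proof.* Call two clusters *blocked* if some two of their elements are at distance $\infty$. Call a cluster *frozen* if it is blocked from all others. Every cluster formed below has at most $s^*$ elements, so blocked pairs are farther apart than all pairs joined below. Frozen clusters thus remain frozen and can be ignored.

We show by induction on $t$ that the execution reaches the following state, where $\omega=\omega_t$.

- (a) The elements of nodes of depth at least $t$ are singletons, except for $y_0$ of $\omega$ when $t\ge1$.
- (b) If $t=0$, the data elements are singletons. Otherwise, the two clusters $X_{\omega_{t-1}}(K)$ corresponding to $C_{t-1}$ have been joined, and each of the others has been joined to its token. None of these has been joined further.
- (c) All remaining clusters are frozen.

This is true initially. Assume it for $t$, and write $h=h_{t-1}$. Any two clusters in (b) contain elements at distance at least $a_{t,0}$, so they are more than $h+5$ apart. They are blocked from all fuse elements, and are at least $h+5$ from the other singletons in (a).

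**Stage 1** (only if $t\ge1$). The only distances below $h+5$ involve fuses of depth $t$. Distances increase along each fuse, and its nonconsecutive elements are blocked. So at each node other than $\omega$ the pairs $\{y_{2i-2},y_{2i-1}\}$ are formed, and each then absorbs $e_i$ at distance $h+4$. At $\omega$, where $y_0$ is missing, the pairs $\{y_{2i-1},y_{2i}\}$ are formed instead, and these are blocked from every $e_j$. All clusters containing elements of these fuses are now frozen.

**Stage 2.** The minimum distance is now $h+5$. At this distance every key of $\omega$ joins the cluster containing its base. If $t\ge1$, every cluster of (b) in the two groups of the last tile also absorbs a lid. There are enough lids, and no cluster takes two, since lids are mutually blocked. All other pairs remain farther apart. Afterwards every cluster containing a lid is frozen. The unfrozen singletons that remain are the tokens of $\omega$ and the elements of deeper nodes. They are at least $h_t$ from all other unfrozen elements.

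**Stage 3.** For $j=1,\dots,\ell_t$, the clusters that meet at height $j$ of a binary tree are joined. Their distance is at most $a_{t,j}$. Any other two unfrozen clusters with keys of $\omega$ contain keys at distance $\chi_\omega(K,K')$ or at least $a_{t,j+1}$, and are farther apart by (2.4) and the choice of constants. This forms all the clusters $X_\omega(K)$.

**Stage 4.** By (2.3), the only distance below $h_t$ is that of the two clusters corresponding to $C_t$, and they are joined. Their union is more than $h_t$ from every other $X_\omega(K)$, by averaging, and is at least $w^2a_{t+1,0}$ from every token of $\omega$. Every other $X_\omega(K)$ then absorbs its token, at distance exactly $h_t$. For $t=R$ this proves the lemma.

**Stage 5.** For $t<R$, the unfrozen clusters containing data are now at least $h_t+5$ from all other clusters. The two remaining tokens of $\omega$ are joined at distance $h_t+1$. Exactly one element $y_0$ is at distance $h_t+2$ from both, namely that of $\omega_{t+1}$, and it joins them. The tokens block this triple from $y_1$ and $e_1$ of $\omega_{t+1}$, and $y_0$ blocks it from all other clusters. So it is frozen, and (a)–(c) hold for $t+1$. □

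## 3 Hiding the Sign of a Sum

Let $W$ be a multiple of 4, and let $H=\sum_{\xi=1}^{W/4}1/\xi$. Slacks will be drawn from the distribution $\mu(\xi)=1/(H\xi)$ on $\{1,\dots,W/4\}$, which we also regard as a distribution on $\mathbb Z_W$. Let $\mu^-(\xi)=\mu(-\xi)$. For all real functions $f,g$ on $\mathbb Z_W$,
$$\Big|\sum_{x,y}f(x)g(y)\big(\mu(x+y)-\mu^-(x+y)\big)\Big|\le\frac{10}H\,\|f\|_2\|g\|_2.\tag{3.1}$$
Indeed, replacing $y$ by $-y$ gives a circulant matrix, whose nonzero eigenvalues have absolute values $\frac2H|\sum_\xi\sin(\xi\psi)/\xi|$ with $0<\psi\le\pi$. The terms with $\xi\le1/\psi$ contribute at most 1 to the sum. By summation by parts, the rest contribute at most $\psi/\sin(\psi/2)\le\pi$.

**Lemma 3.1.** *Let $f,g\ge0$ be functions on $\mathbb Z_W$ with $Z=\sum f(x)g(y)\mu(x+y)>0$, and let $Z^-$ be the same sum with $\mu^-$. Define*
$$Q(x,y)=\frac{f(x)g(y)\mu(x+y)}Z,\qquad f^*(y)=\sum_xf(x)\mu(x+y),\qquad g^*(x)=\sum_yg(y)\mu(x+y),$$
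*and $I=\mathbb E_Q\log\frac{f(x)}{f^*(y)}+\mathbb E_Q\log\frac{g(y)}{g^*(x)}$. Then for every integer $\lambda\ge1$,*
$$1-\frac{Z^-}Z\le\frac{I+2}\lambda+\frac{50\cdot2^{\lambda/2}}H .$$

*Proof.* Scale $f$ so that $Z=1$. The marginals of $Q$ are $f(x)g^*(x)$ and $g(y)f^*(y)$. On their supports define
$$i(x)=\lfloor\log(f(x)/g^*(x))\rfloor,\qquad j(y)=\lfloor\log(f^*(y)/g(y))\rfloor .$$
If $i(x)-j(y)>\lambda$, the two logarithms in the definition of $I$ sum to more than $\lambda$. The negative part of each has expectation at most 1, because $\log a\le a$. By Markov's inequality, $Q(i(x)-j(y)>\lambda)\le(I+2)/\lambda$.

Let $f_i$ be the restriction of $f$ to $\{x:i(x)=i\}$, and define $g_j$ similarly. Then
$$\|f_i\|_2^2\le2^{i+1}Q(i(x)=i),\qquad\|g_j\|_2^2\le2^{-j}Q(j(y)=j).$$
Cauchy–Schwarz gives $\sum_{i-j=d}\|f_i\|_2\|g_j\|_2\le2^{(d+1)/2}$, and these bounds sum over $d\le\lambda$ to less than $5\cdot2^{\lambda/2}$. Apply (3.1) to every pair $f_i,g_j$ with $i-j\le\lambda$, and discard the other terms of $Z^-$, which are nonnegative. We obtain $Z^-\ge Q(i(x)-j(y)\le\lambda)-50\cdot2^{\lambda/2}/H$. □

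Now let $P$ be the distribution of $m$ independent pairs $(x_i,y_i)$, each with probability $\mu(x_i+y_i)/W$. Write $\mathbb E$ for expectation under $P$, and $\mathbb E_i$ for expectation when $\mu$ is replaced by $\mu^-$ in coordinate $i$. Let $a^+=\max\{a,0\}$.

**Lemma 3.2 (Sign Lemma).** *For all $k,\delta>0$ the following holds when $W$ is large enough. If $m\le N$ and $f,g:\mathbb Z_W^m\to[0,1]$ satisfy $\mathbb E[f(x)g(y)]\ge2^{-kN}$, then*
$$\sum_{i=1}^m\Big(1-\frac{\mathbb E_i[fg]}{\mathbb E[fg]}\Big)^+\le\delta N .$$

*Proof.* Let $Q$ have density $fg/\mathbb E[fg]$ with respect to $P$. Its relative entropy to $P$ is at most $kN$. For each $i$, let an independent fair coin reveal one of $x_i,y_i$ and hide the other. Let $T_i$ consist of the coin and the revealed value, and let $T=(T_1,\dots,T_m)$.

Let $\iota_i$ be the relative entropy of $Q$ to $P$ on the $i$-th hidden value given $T$, averaged over $T$ under $Q$. Under $P$ the hidden values are independent given $T$. The chain rule and superadditivity of relative entropy therefore give $\sum_i\iota_i\le kN$.

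Fix $i$ and condition on $T_{-i}=(T_j)_{j\ne i}$. Under $P$, the vectors $x_{-i}$ and $y_{-i}$ are now independent of each other and of $(x_i,y_i)$. Averaging over them turns $fg$ into a product $\bar f(x_i)\bar g(y_i)$. Let $Z,Z^-,I$ be the quantities of Lemma 3.1 for $\bar f,\bar g$.

The two terms of $I$ are the conditional relative entropies for the two outcomes of the $i$-th coin, so $\mathbb E_QI=2\iota_i$. The distribution of $T_{-i}$ under $Q$ is its distribution under $P$ reweighted in proportion to $Z$, so $\mathbb E_i[fg]/\mathbb E[fg]\ge\mathbb E_Q[Z^-/Z]$. By Lemma 3.1, the sum in the statement is at most
$$\Big(\frac{2k+2}\lambda+\frac{50\cdot2^{\lambda/2}}H\Big)N .$$
Choose $\lambda$, and then $W$, to make each fraction at most $\delta/2$. □

Cells of different nodes overlap, so their sums are dependent. The next lemma limits this dependence. Call a set $U$ of positions *thick* at depth $t$ if every cell of depth $t$ that meets $U$ contains at least $\theta s_t^2$ of its positions.

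**Lemma 3.3.** *Let $U$ be thick at depth $t$ and meet $m$ cells of that depth. Assign independent uniform values in $\mathbb Z_{W_t}$ to $U$. Then the vector of the $m$ sums over the sets $C\cap U$ takes any given value with probability at most $2^{2N}W_t^{-m}$.*

*Proof.* Write $s=s_t$ and $W=W_t$. Let $m-\nu$ be the real rank of the matrix whose rows are the indicators of the sets $C\cap U$. We first show that $\nu=o(N)$, uniformly in $U$.

The Gram matrix of the normalized rows is the identity plus a symmetric matrix $A$ with zero diagonal. Let $B$ be indexed by all cells of depth $t$, with zero diagonal and with entries $|C\cap C'|/s^2$ elsewhere. By thickness, $0\le A\le B/\theta$ entrywise on the indices of $A$. Since $\nu$ is the multiplicity of the eigenvalue $-1$ of $A$, every integer $j\ge1$ satisfies
$$\nu\le\operatorname{tr}A^{2j}\le\theta^{-2j}\operatorname{tr}B^{2j}.$$

The matrix $B$ is a direct sum over tiles. Within a tile, its block for nodes $a\ne b$ represents $E_aE_b$ in the orthonormal bases given by their cells, and its block for $a=b$ is zero. By Lemma 2.1, each block has norm at most 1 and is within $\eta$ of a matrix of rank at most one. Thus $\|B\|\le\Delta^R$, and $B$ is within $\Delta^R\eta=\theta/2$ of a matrix of constant rank. All but constantly many of its singular values are therefore at most $\theta/2$. This gives
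$$\nu\le O(1)\cdot(\Delta^R/\theta)^{2j}+4^{-j}N$$
for every $j$. Hence $\nu=o(N)$, and $W^\nu\le2^N$ for large $n$.

Take a nonsingular square submatrix $F$ of order $m-\nu$ of the indicator matrix. Hadamard's inequality, (2.1) and (C1) give $|\det F|\le s^m\le2^N$. Modulo $W$, the kernel of $F$ has the same size as its cokernel, which is at most $|\det F|$. After fixing the values outside the columns of $F$, the required probability is at most $|\det F|\,W^{-(m-\nu)}\le2^{2N}W^{-m}$. □

## 4 The Lower Bound

Consider a deterministic algorithm with at most $cn^2$ probes and $cn^2$ bits. A hierarchy is written as $O(n\log n)$ bits, so by allowing $2cn^2\le128cN$ bits we may assume that the output is kept in memory.

The algorithm makes at most $64cN=qN/16$ probes. Divide them into $q$ *phases* of $N/16$ probes, and each phase into $\Delta^2$ equal *blocks*. There are $r$ blocks, some of which may be empty if the algorithm stops early. The *trace* $\tau$ of the first $i$ phases lists, for each of their blocks, the set $B$ of positions probed in it and the memory state at its end. Define
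$$\operatorname{work}_\omega(\tau)=\text{the average, over the cells $C$ of $\omega$, of }\ \sum_{B\text{ in }\tau}\Big(\frac{|B\cap C|}{|C|}\Big)^2 .$$
By (2.1), a block contributes at most $2|B|/N$. Hence **one phase adds at most $1/8$ to the work at any node**.

The proof rests on two lemmas. The first says that little work can be done at a node before it is known. The second says that without work at a node, a negative slack in one of its cells goes unnoticed.

**Lemma 4.1.** *For every trace $\tau$ and every node of depth less than $R$, at most an $\varepsilon$ fraction of its children $a$ have $\operatorname{work}_a(\tau)>\varepsilon$.*

*Proof.* Fix a block $B$ and a tile. Let $f$ be the indicator of $B$ in this tile and $b$ its density, so $b\le1/\Delta$. Use the norm of the uniform probability measure on the tile. If the tile is live at $a$, the average of $(|B\cap C|/|C|)^2$ over the cells of $a$ in it equals
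$$\|E_af\|^2=b^2+\|(E_a-E_*)f\|^2 .$$
The operators $E_a-E_*$ are orthogonal projections whose pairwise products have norm at most $\eta$. Their sum has the same norm as the block matrix of these products, which is at most $1+\Delta\eta\le2$. So $\sum_a\|E_af\|^2\le\Delta b^2+2b\le3b$.

Each child has at least $\Delta/2$ live tiles. Thus $B$ contributes at most $6|B|/N$ to the total work of the children, and all blocks contribute at most $384c$. There are at least $\Delta/2$ children, so their average work is at most $768c/\Delta\le\varepsilon^2$. Markov's inequality completes the proof. □

Fix a depth $t$, together with the layers and slacks of all other depths. Let $P$ be the distribution of inputs in which $M_t$ is uniform and the slacks of depth $t$ are drawn independently from $\mu$, with $W=W_t$. The checksums are then $z_C=M_t(C)-\xi_C$. Let $P_C$ be the same distribution with the slack of $C$ negated.

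**Lemma 4.2 (Hiding Lemma).** *Let $\omega$ have depth $t$, and let $\tau$ be the trace of the first $i$ phases. The total variation distance between the distributions of $\tau$ under $P$ and under $P_C$, averaged over the cells $C$ of $\omega$, is at most*
$$\mathbb E_P\min\{1,\,2\operatorname{work}_\omega(\tau)\}+\varepsilon .$$

*Proof.* We omit the subscript $t$ from $M,s,W,k,\delta$.

**Step 1: splitting the cells.** Fix $\tau$. By Markov's inequality, all but a $\min\{1,2\operatorname{work}_\omega(\tau)\}$ fraction of the cells $C$ of $\omega$ satisfy $\sum_B(|B\cap C|/|C|)^2\le1/2$. In such a cell, two independent random positions are probed in no common block with probability at least $1/2$. There are at most $2^r$ sets of blocks. So for some set $J$, at least $2\beta s^2$ positions of $C$ are not probed outside $J$, and at least $2\beta s^2$ are not probed inside $J$.

Label $C$ with such a $J$. Put $\beta s^2$ positions of the first kind into a set $U_J$, and $\beta s^2$ other positions of the second kind into a set $V_J$. The resulting sets, at most $2^{r+1}$ in number, are pairwise disjoint.

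Make each of these sets thick by repeatedly deleting any nonempty intersection with a cell of depth $t$ that has fewer than $\theta s^2$ positions. Each cell causes at most one deletion from each set, so by (2.1) a set loses at most $\theta\Delta^RN$ positions. Call a cell labeled $J$ *good* if it still meets both $U_J$ and $V_J$. By (2.1), the deletions spoil at most a $2^{r+2}\theta\Delta^R/\beta=\varepsilon/2$ fraction of the cells of $\omega$. We make all these choices by a fixed rule, so they depend only on $\tau$.

**Step 2: records.** Let $\bar z$ be the vector of checksums of depth $t$, taken modulo $W$. Then
$$P(M,\bar z)=W^{-N}\prod_C\mu(M(C)-\bar z_C),\tag{4.1}$$
where the product is over all cells of depth $t$. For $P_C$, the factor of $C$ uses $\mu^-$.

The *leading part* of a value $M(e)$ is $\lfloor4s^2M(e)/W\rfloor$. The leading parts in $C$ determine an integer $b_C$ with $b_C\le M(C)<b_C+W/4$. Under all our distributions, $z_C$ is thus the representative of $\bar z_C$ in $[b_C-W/4,\,b_C+3W/4)$. We use this rule to associate an input with every pair $(M,\bar z)$. Its slacks are at most $W$ in absolute value, as required.

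The *record* $\rho$ of $(M,\bar z)$ consists of:

- the trace $\tau$;
- the leading parts of all values of $M$;
- the sums of $M$ over $C'$, $C'\cap U_J$ and $C'\cap V_J$, for every $J$ and every cell $C'$ of depth $t+1$.

These have at most $2^{r(128c+1)N}$, $(4s^2)^N$ and, by (C3), $2^N$ possible values. So there are at most $2^{(k-5)N}$ records. It suffices to bound the total variation distance between the distributions of the record.

**Step 3: cutting and pasting.** Fix $\rho$ and $J$, and write $U=U_J$ and $V=V_J$. Let $\varphi$ specify $\bar z$ and the values of $M$ outside $U\cup V$. We claim that the assignments $(u,v)$ to $U$ and $V$ which, with $\varphi$, have record $\rho$ form a product set $\mathcal A\times\mathcal B$.

Suppose that $(u,v)$ and $(u',v')$ both have record $\rho$. Then $(u,v')$ has the same leading parts and the same recorded sums. It therefore has the same checksums, and by Observation 2.2 the three matrices agree outside $U\cup V$. By induction on the blocks, the run on $(u,v')$ copies the run on $(u,v)$ in blocks of $J$, which do not probe $V$. It copies the run on $(u',v')$ in the other blocks, which do not probe $U$. So its record is $\rho$, proving the claim.

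**Step 4: applying the Sign Lemma.** Divide the cells of depth $t$ into sets $\mathcal I,\mathcal I_U,\mathcal I_V,\mathcal I_0$, according as they meet both $U$ and $V$, only $U$, only $V$, or neither. Let $u(C)$ and $v(C)$ be the sums over $C\cap U$ and $C\cap V$, and let $\gamma_C=M(C\setminus(U\cup V))-\bar z_C$, all modulo $W$. For $x,y\in\mathbb Z_W^{\mathcal I}$ and uniform $u,v$, define
$$f(x)=2^{-2N}W^{|\mathcal I|+|\mathcal I_U|}\;\mathbb E_u\Big[\mathbf 1\{u\in\mathcal A,\ u(C)+\gamma_C=x_C\ \forall C\in\mathcal I\}\prod_{C\in\mathcal I_U}\mu(u(C)+\gamma_C)\Big],$$
$$g(y)=2^{-2N}W^{|\mathcal I|+|\mathcal I_V|}\;\mathbb E_v\Big[\mathbf 1\{v\in\mathcal B,\ v(C)=y_C\ \forall C\in\mathcal I\}\prod_{C\in\mathcal I_V}\mu(v(C)+\gamma_C)\Big].$$
Both functions take values in $[0,1]$, by Lemma 3.3 and since $\mu$ sums to 1. Substitution in (4.1) gives, in the notation of Lemma 3.2,
$$P(\rho,\varphi)=2^{4N}\zeta(\varphi)\,\mathbb E[fg],\qquad P_C(\rho,\varphi)=2^{4N}\zeta(\varphi)\,\mathbb E_C[fg]\quad(C\in\mathcal I),$$
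where
$$\zeta(\varphi)=W^{-(N-|U|-|V|)}\,W^{-|\mathcal I|-|\mathcal I_U|-|\mathcal I_V|}\prod_{C\in\mathcal I_0}\mu(\gamma_C).$$
Summing first over $\bar z$ shows that $\sum_\varphi\zeta(\varphi)=1$. For a given $J$, the pairs $(\rho,\varphi)$ with $\mathbb E[fg]<2^{-kN}$ therefore have total $P$-probability at most $2^{(k-5)N+4N-kN}=2^{-N}$. For every other pair, Lemma 3.2 gives
$$\sum_{C\in\mathcal I}\big(P(\rho,\varphi)-P_C(\rho,\varphi)\big)^+\le\delta N\,P(\rho,\varphi).$$

We must bound the average over $C$ of $\sum_\rho(P(\rho)-P_C(\rho))^+$. By Step 1, the terms in which $C$ is not good for $\rho$ contribute at most $\mathbb E_P\min\{1,2\operatorname{work}_\omega(\tau)\}+\varepsilon/2$. A good cell labeled $J$ belongs to the set $\mathcal I$ defined by $J$. Summing the bounds above over $J,\rho,\varphi$ and using (2.1), the remaining terms contribute at most $2^r(2^{-N}+2s^2\delta)\le\varepsilon/2$. □

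We can now prove the main result.

**Theorem 4.3.** *Fix an averaging formula, such as that of UPGMA or WPGMA, and a constant $c$. For all sufficiently large $n$ there is a distribution over $n$-point metrics, with integer distances at most $n^2$, on which every deterministic or randomized algorithm with at most $cn^2$ probes and $cn^2$ bits of working memory returns a correct hierarchy with probability less than $1/10$.*

*Proof.* We may take $c$ to be a positive integer. Let $\omega_0$ be the root. For $t=0,\dots,R$, choose a uniformly random cell $C_t$ of $\omega_t$, and if $t<R$ append its tile to obtain $\omega_{t+1}$. Independently, choose all layers uniformly and all slacks from the distributions $\mu$ of their depths. Let $\mathcal D_t$ be the experiment in which the slacks of $C_0,\dots,C_{t-1}$ are then negated, and the checksums are computed from the layers and slacks.

The hard distribution is $\mathcal D_{R+1}$. It does not depend on the algorithm, so by fixing the random bits we may assume that the algorithm is deterministic.

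Let $\tau_i$ be the trace of the first $i$ phases, and define
$$\Phi_t(i)=\Pr_{\mathcal D_t}\big[\operatorname{work}_{\omega_t}(\tau_i)\le\varepsilon\big].$$
Clearly $\Phi_t(0)=1$. Let $i\ge1$ and $t<R$. Under $\mathcal D_t$, given the input and $C_0,\dots,C_{t-1}$, the node $\omega_{t+1}$ is a uniformly random child of $\omega_t$. By Lemma 4.1, its work is at most $\varepsilon$ with probability at least $1-\varepsilon$.

Now condition on $C_0,\dots,C_{t-1}$ and on the layers and slacks of depths other than $t$. Passing from $\mathcal D_t$ to $\mathcal D_{t+1}$ replaces $P$ by $P_{C_t}$, so Lemma 4.2 gives
$$\Phi_{t+1}(i)\ge1-2\varepsilon-\mathbb E_{\mathcal D_t}\min\{1,\,2\operatorname{work}_{\omega_t}(\tau_i)\}.$$
The minimum is at most $2\varepsilon$ if the work after $i$ phases is at most $\varepsilon$. It is at most $2(\varepsilon+1/8)\le1/2$ if the work after $i-1$ phases is at most $\varepsilon$. Its expectation is therefore at most
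$$2\varepsilon+\tfrac12\big(\Phi_t(i-1)-\Phi_t(i)\big)+1-\Phi_t(i-1),$$
and hence
$$\Phi_{t+1}(i)\ge\tfrac12\Phi_t(i-1)+\tfrac12\Phi_t(i)-4\varepsilon .$$
By induction, $\Phi_t(i)\ge\Pr[\mathrm{Bin}(t,\frac12)\ge i]-4\varepsilon t$. Since $R=4q$, Chebyshev's inequality gives $\Phi_R(q)\ge1-1/q-0.04$.

Say that the output *names* a cell $K\times K'$ of $\omega_R$ if it joins $X_{\omega_R}(K)$ with $X_{\omega_R}(K')$ and joins no other two such clusters. By Lemma 2.3, a correct output under $\mathcal D_{R+1}$ names $C_R$. Under $\mathcal D_R$, the cell $C_R$ is uniform given $\omega_R$ and the input, so it is named with probability at most $2s_R^2/N$. The output is part of $\tau_q$. One more application of Lemma 4.2 thus bounds the probability of a correct output under $\mathcal D_{R+1}$ by
$$\frac{2s_R^2}N+\big(1-\Phi_R(q)\big)+2\varepsilon+\varepsilon<\frac1{10}.\qquad\square$$

By Markov's inequality, Theorem 4.3 also excludes algorithms that are always correct and use $O(n^2)$ bits and $O(n^2)$ expected time. The result is asymptotic: our constants grow extremely fast with $c$, and we do not obtain a time bound of the form $n^{2+\Omega(1)}$ for linear space. The theorem cannot be extended to all convex formulae that satisfy the swapping lemma of [13], since single linkage is one of them. Our proof does not cover complete linkage.
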